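# A Newton Method for the $\ell_p$ Fermat-Weber Location Problem with a Doubly Logarithmic Iteration Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a Newton-type method for the Fermat-Weber problem in the $\ell_p$-norm, where $1<p<\infty$ is fixed. On every instance, it either stops at an optimal anchor point or converges globally and locally Q-quadratically, even if the Hessian at the solution is singular or does not exist. For $m$ points in $\mathbb R^n$, it attains relative error $\varepsilon$ in the objective within $O_p(m^4n^2\log(mn)\,L+m^2n\,L^2)$ iterations, where $L=\log\log(16/\varepsilon)$. This bound assumes exact real arithmetic and is independent of the points and weights.

**Key Words:** Fermat-Weber location problem, $\ell_p$-norm, Newton method, global convergence, local quadratic convergence, iteration complexity

## 1 Introduction

Let $1<p<\infty$. We study the *$\ell_p$ Fermat-Weber problem*

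$$\min_x\; f(x):=\sum_{i=1}^m\omega_i\|x-a_i\|_p \tag{1}$$

with distinct anchor points $a_1,\dots,a_m\in\mathbb R^n$ and weights $\omega_i>0$. We take $m\ge3$ and $n\ge2$, since an anchor point is optimal in the remaining cases.

The classical approach to (1) is Weiszfeld's iteration. Its Euclidean theory is surveyed in [1], and versions for $p<2$ are analysed by Brimberg and Love [2] and by Lai et al. [9]. Quadratic convergence is obtained with projected Newton steps by Overton [12] for $p=2$ and by Calamai and Conn [4] for $\ell_p$-norms. Görner and Kanzow [7] prove that, for $p=2$, the standard Newton method with an Armijo rule converges globally and locally quadratically when started below the best anchor value. They suggest $\ell_p$-norms as a possible extension. These results on quadratic convergence are asymptotic and give no data-independent bound on the length of the initial phase.

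Such bounds are available for interior-point methods. Xue and Ye [15] minimize sums of $p$-norms with a number of iterations that is logarithmic in $1/\varepsilon$. For $p=2$, the randomized algorithm of Cohen et al. [5] runs in time $O(mn\log^3(m/\varepsilon))$. Methods of real algebraic geometry [13] depend only on $\log\log(1/\varepsilon)$, but they need a semialgebraic description and are exponential in the number of variables. All published data-independent bounds for (1) known to us that are polynomial in $m$ and $n$ grow at least like $\log(1/\varepsilon)$.

Our main result, Theorem 3.7, strengthens the convergence theorem of [7] in two ways, using a different Newton-type method. It gives global and local Q-quadratic convergence for every $p\in(1,\infty)$ without a nondegeneracy assumption. More importantly, it bounds the total work for relative error $\varepsilon$ in $f$ by a polynomial in $m$, $n$ and $\log\log(1/\varepsilon)$, with a constant depending on $p$ alone. The dependence on $\varepsilon$ is thus exponentially better than in [5, 15], although the dependence on $m$ and $n$ is worse. We count exact real operations (arithmetic, comparisons, $\exp$ and $\log$), not bit operations.

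Several ideas come from earlier work. Smoothing $|v|^p$ on a shrinking interval is the homotopy used by Bubeck et al. [3] for $\ell_p$ regression. For linear programs, Vavasis and Ye [14] show that the central path has few difficult portions, and Monteiro and Tsuchiya [10] cross the other portions in doubly logarithmic time; both bounds contain a condition number. Our local steps are projected Newton steps as in [4, 12], with a slowly vanishing identification threshold in the spirit of [6]. The main new ingredients are Lemma 3.3, which finds the distance of the solution from the anchors up to a constant factor, and Proposition 3.5, which shows that the path followed at a given scale has at most $2mn$ difficult portions, all of them short.

Section 2 collects the required tools, and Section 3 states and analyses the method. Section 4 shows by example why the standard Newton method does not suffice. Section 5 lists some open questions.

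Notation: We write $\|\cdot\|:=\|\cdot\|_p$, $q:=p/(p-1)$, $\bar p:=\max\{p,2\}$ and $f^*:=\min f$. The $j$th coordinate of $a_i$ is $a_{ij}$, and $z^{[\alpha]}:=\operatorname{sign}(z)|z|^\alpha$ componentwise. Furthermore,

$$W:=\sum_i\omega_i,\qquad M:=m^2n,\qquad L(\varepsilon):=\log\log(16/\varepsilon).$$

The letter $C$ denotes positive constants that depend only on $p$ and may change between occurrences. Since $M\ge18$, they can be absorbed into powers $M^C$.

## 2 Preliminaries

We begin with some elementary facts.

**Proposition 2.1.** *Problem (1) has a solution $x^*$, and the following holds.*

*(a) The anchor $a_l$ is a solution if and only if*
$$\Big\|\sum_{i\ne l}\omega_i\Big(\frac{a_l-a_i}{\|a_l-a_i\|}\Big)^{[p-1]}\Big\|_q\le\omega_l .$$

*(b) If the anchors are collinear, one of them is a solution.*

*(c) For all $x$ we have $f(x)-f^*\le W\|x-x^*\|\le f(x)+f^*$. An anchor $c$ closest to $x^*$ satisfies $f(c)\le2f^*$.*

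Existence follows from coercivity, and (a) is the condition $0\in\partial f(a_l)$. For (b), the Hahn-Banach theorem gives a nonexpansive projection onto the line through the anchors, on which $f$ is piecewise linear. Part (c) follows from the triangle inequality and from $W\|c-x^*\|\le f^*$.

In the analysis we assume from now on that no anchor is a solution, so the anchors are not collinear. The *free coordinates* of $x$ are
$$J(x):=\{j\mid x_j\ne a_{ij}\text{ for all }i\}.$$

**Proposition 2.2.** *(a) On every bounded set, $\|x-x^*\|=O\big((f(x)-f^*)^{1/\bar p}\big)$, with a constant depending on the set and the data. In particular, $x^*$ is unique.*

*(b) If $J(x)\neq\emptyset$, then $f$, as a function of the coordinates in $J(x)$ alone, is $C^\infty$ near $x$ and has a positive definite Hessian at $x$.*

*Proof.* Write $x-a_i=r_iu_i$ and $x^*-a_i=r_i^*u_i^*$ with $r_i,r_i^*\ge0$ and unit vectors $u_i,u_i^*$.

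(a) The vectors $y_i:=(u_i^*)^{[p-1]}$ satisfy $\|y_i\|_q=y_i^Tu_i^*=1$ and $\sum_i\omega_iy_i=0$. The modulus of convexity of $\ell_p$ has power type $\bar p$, see [8]. Hence
$$f(x)-f^*=\sum_i\omega_ir_i(1-y_i^Tu_i)\ge\sum_i\omega_ir_i(2-\|u_i+u_i^*\|)\ge C^{-1}\sum_i\omega_ir_i\|u_i-u_i^*\|^{\bar p}.$$
Since $x-x^*-(r_i-r_i^*)u_i^*=r_i(u_i-u_i^*)$, the distance from $x-x^*$ to each line $\mathbb Ru_i^*$ is $O((f(x)-f^*)^{1/\bar p})$. Two of these lines are different, and the sum of the distances to them is a norm.

(b) Smoothness is clear. The second derivative in a direction $h\ne0$ supported in $J:=J(x)$ is
$$(p-1)\sum_i\frac{\omega_i}{r_i}\Big[\sum_{j\in J}|u_{ij}|^{p-2}h_j^2-\Big(\sum_{j\in J}u_{ij}^{[p-1]}h_j\Big)^2\Big].$$
By the Cauchy-Schwarz inequality, each bracket is nonnegative and vanishes only if $u_i$ is supported in $J$ and parallel to $h$. This cannot happen for all $i$. □

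We may therefore define $N(x)$ as the result of one full Newton step for $f$ in the coordinates $J(x)$, the others being fixed. If $J(x)=\emptyset$, we set $N(x):=x$.

The next result is standard, see [11, Sections 5.1 and 5.2].

**Proposition 2.3.** *Let $\phi$ be a $C^3$ function with positive definite Hessian on a bounded open convex set, tending to infinity at the boundary. Suppose that $|\phi'''|\le2(\phi'')^{3/2}$ along every line. Put*
$$\lambda(w):=\big(\nabla\phi(w)^T\nabla^2\phi(w)^{-1}\nabla\phi(w)\big)^{1/2},\qquad w^+:=w-\frac{\nabla^2\phi(w)^{-1}\nabla\phi(w)}{1+\lambda(w)} .$$
*Then the damped Newton iterate $w^+$ lies in the domain, and*
$$\lambda(w^+)\le2\lambda(w)^2,\qquad \phi(w)-\phi(w^+)\ge\tfrac14\min\{\lambda(w),1\}^2 .$$
*If $\lambda(w)\le1/4$, then $\phi(w)-\min\phi\le\lambda(w)^2$.*

Finally, fix an even $C^3$ function $\psi$ with $\psi''>0$ and $\psi(v)=|v|^p/p$ for $|v|\ge1$. To obtain one, prescribe $\psi''$ on $[-1,1]$ as a positive even $C^1$ function that matches $(p-1)|v|^{p-2}$ to first order at $\pm1$ and has $\int_0^1\psi''=1$. Considering $|v|\le1$ and $|v|\ge1$ separately, we get

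$$C^{-1}\le\frac{\psi''(v)}{\max\{1,|v|\}^{p-2}}\le C,\qquad|\psi'''(v)|\le C\psi''(v)^{3/2}. \tag{2}$$

Let $B(v,\bar v):=\psi(v)-\psi(\bar v)-\psi'(\bar v)(v-\bar v)$.

**Lemma 2.4.** *Put $B:=B(v,\bar v)$ and $\chi:=\max\{1,|\bar v|\}^{p-2}(v-\bar v)^2$. Then $\chi\le C(B+B^2)$. If $\chi\le1/C$, then also $B\le C\chi$.*

*Proof.* Let $z:=\psi''(\bar v)^{1/2}|v-\bar v|$ and $H(\alpha):=\psi''(\bar v+\alpha(v-\bar v))/\psi''(\bar v)$, so that
$$B=z^2\int_0^1(1-\alpha)H(\alpha)\,d\alpha .$$
By (2), $z^2$ and $\chi$ agree up to a factor $C$, and $(\psi'')^{-1/2}$ is Lipschitz. The latter gives $|H(\alpha)^{-1/2}-1|\le C\alpha z$. Thus $B\le2z^2$ for $z\le1/C$. Integrating only over $\alpha\le1/(2+2z)$ gives $B\ge z^2/(C(1+z))$ for all $z$, and hence $z^2\le C(B+B^2)$. □

## 3 Algorithm and Convergence

The method guesses an anchor $c$ and a radius $\rho$ comparable to $\|x^*-c\|$. It then follows a smooth path inside a box adapted to this guess. Either the path leads to the solution, or it approaches the boundary of the box and tells us how to correct $\rho$.

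Given $c$ and $\rho>0$, we use variables $w=(\xi,\sigma)\in\mathbb R^n\times\mathbb R^m$ and set
$$s_i:=\frac{\|c-a_i\|+\rho}{40m},\qquad x=x(w):=c+\rho\xi,\qquad r_i=r_i(w):=s_i\sigma_i .$$
The function
$$F(w):=\sum_i\omega_i\Big(\frac{r_i}{q}+\frac{\|x-a_i\|^p}{p\,r_i^{p-1}}\Big)$$
is convex for $\sigma>0$, and $F(w)\ge f(x(w))$ by Young's inequality. If $x$ is not an anchor, let $\hat w(x)$ be the point with $x(\hat w)=x$ and $r_i(\hat w)=\|x-a_i\|$. Then $F(\hat w(x))=f(x)$.

The box is $\Omega:=(-1,1)^n\times(1,80m)^m$. The *slacks* of $w\in\Omega$ are its distances to the $2(m+n)$ facets. Let $\delta(w)$ be the smallest slack, and let $P(w)$ be minus the sum of the logarithms of the slacks. For $t\in\mathbb R$, define
$$\mu_t:=e^{-t}\big(f(c)+W\rho\big),\qquad v_{ij}(w,t):=\Big(\frac{\omega_is_i}{\mu_t}\Big)^{1/p}\frac{x_j-a_{ij}}{r_i},$$
$$G_t(w):=\sum_i\frac{\omega_ir_i}{q\mu_t}+\sum_{i,j}\sigma_i\psi\big(v_{ij}(w,t)\big),\qquad\Phi_t:=G_t+P .$$
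Note that $\sigma_iv_{ij}(w,t)$ is affine in $w$ and that $v_{ij}(w,t)=e^{t/p}v_{ij}(w,0)$. Since $\psi(v)-|v|^p/p$ is $C^1$ with compact support, we have on $\Omega$

$$S_t:=G_t-\frac F{\mu_t}=\sum_{i,j}\sigma_i\Big(\psi(v_{ij})-\frac{|v_{ij}|^p}p\Big),\qquad|S_t|+|\partial_tS_t|\le CM. \tag{3}$$

Let $w_t$ be the minimizer of $\Phi_t$ on $\Omega$, and put $g_t(w):=\Phi_t(w)-\Phi_t(w_t)$.

The algorithm uses three constants $\gamma,C_0,\Lambda\ge1$ that depend only on $p$. They are fixed, in this order, in Lemma 3.2, Lemma 3.3 and Corollary 3.6. We put $\delta_0:=1/(C_0M)$ and write $\lambda_t$ for the function $\lambda$ of Proposition 2.3 with $\phi=\gamma\Phi_t$. To *center* $w$, for given $t$ and $b$, means to apply damped Newton steps for $\gamma\Phi_t$ until

$$\lambda_t(w)\le(Me^b)^{-\Lambda}. \tag{4}$$

The *rounded point* $[x]_\eta$ is obtained by replacing each $x_j$ by a nearest number among $a_{1j},\dots,a_{mj}$, provided that this number is within distance $\eta$ of $x_j$.

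**Algorithm 3.1.** *(Newton-type Method for the $\ell_p$ Fermat-Weber Problem)*

(S.0) Let $x^0$ be an anchor with smallest function value. If it passes the test in Proposition 2.1 (a): STOP. Otherwise set $k:=0$ and $\rho_0:=16f(x^0)/W$. Carry out (S.1) and (S.2) for each anchor $c$ with $f(c)\le2f(x^0)$ in turn.

(S.1) Call RUN$(c,2^{-\nu}\rho_0)$ for $\nu=0,1,2,4,8,\dots$ until the answer is "far".

(S.2) Starting from the last two exponents, use further calls to bisect until an integer $\nu$ is found with answer "near" at $\nu$ and "far" at $\nu+1$.

The procedure RUN$(c,\rho)$ consists of the following steps.

(R.0) Set $t:=0$, $b:=1$, $\xi:=0$ and $\sigma_i:=40m$ for all $i$. Center $w$.

(R.1) If $\delta(w)<\delta_0$, end the run. The answer is "near" if $\|x(w)-c\|\le\rho/2$, and "far" otherwise.

(R.2) Set $\eta:=\rho e^{-\sqrt t}$. Let $x^{k+1}$ be a point with smallest function value among $x^k$, $[x(w)]_\eta$ and $[N(x^k)]_\eta$. Set $k\leftarrow k+1$.

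(R.3) If $\lambda_{t+b}(w)\le e^{-b}/4$, set $t\leftarrow t+b$, then $b\leftarrow2b$, and center $w$. Otherwise set $b\leftarrow b/2$. Go to (R.1).

An *iteration* is one pass through (R.2) and (R.3). It is *successful* if $t$ increases. We will see that one of the runs never ends. First we check that the steps are well defined.

**Lemma 3.2.** *There is $\gamma\ge1$ such that Proposition 2.3 applies to every $\gamma\Phi_t$. Centering takes at most $CM$ Newton steps in (R.0) and at most $C\log\log M$ steps in (R.3).*

*Proof.* Differentiate a term $\varphi=\sigma_i\psi(v_{ij})$ along a line, and put $d:=\sigma_iv_{ij}'$. Since $\sigma_i$ and $\sigma_iv_{ij}$ are affine, $d'=-d\sigma_i'/\sigma_i$. Therefore
$$\varphi''=\frac{\psi''(v_{ij})d^2}{\sigma_i},\qquad\varphi'''=\frac{\psi'''(v_{ij})d^3}{\sigma_i^2}-3\varphi''\frac{\sigma_i'}{\sigma_i}.$$
In particular, $G_t$ is convex. From (2), $\sigma_i\ge1$, $|\sigma_i'|/\sigma_i\le(P'')^{1/2}$ and $|P'''|\le2(P'')^{3/2}$, we obtain $|\Phi_t'''|\le C(\Phi_t'')^{3/2}$. Also $\nabla^2\Phi_t\succeq\nabla^2P\succeq(80m)^{-2}I$. This proves the first claim.

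At the starting point of (R.0) we have $F\le\mu_0$, and every slack is at least a third of the corresponding side length of $\Omega$. Since $F\ge0$ on $\Omega$, (3) gives $g_0\le CM$ at this point. Hence $\lambda_0\le1/4$ after at most $CM$ steps.

If $\lambda_t\le e^{-b}/4$ for some $b\ge0$, then $l$ further steps give $2\lambda_t\le(e^{-b}/2)^{2^l}$. Both step counts follow. □

Condition (4) holds whenever (R.1) is reached, since halving $b$ preserves it. At these moments, Proposition 2.3 gives

$$g_t(w)\le(Me^b)^{-2\Lambda}\le1. \tag{5}$$

Call $x$ *admissible* for $(c,\rho)$ if $\|x-c\|\le3\rho/4$ and $\|x-a_i\|\ge\rho/(10m)$ for all $i$. The next lemma interprets both outcomes of the test in (R.1).

**Lemma 3.3.** *The constant $C_0$ can be chosen such that the following holds whenever $g_t(w)\le1$.*

*(a) If $\delta(w)<\delta_0$, then $x^*$ is not admissible. The answer "near" implies $\|x^*-c\|\le3\rho/4$, and the answer "far" implies $\|x^*-c\|\ge\rho/4$.*

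*(b) If $\delta(w)\ge\delta_0$, then $f(x(w))-f^*\le M^C\mu_t\,(1+\|x^*-c\|/\rho)$.*

*Proof.* (a) Suppose that some admissible $x'$ satisfies $f(x')\le f(x(w))$, and put $w':=\hat w(x')$. The distances $r_i':=\|x'-a_i\|$ satisfy
$$r_i'\le40ms_i\le r_i'+7\rho/4\le20mr_i' .$$
Thus $\sigma_i'\in[2,40m]$, so $w'\in\Omega$ and $\delta(w')\ge1/4$.

Let $w'':=w+(w'-w)/M$. Convexity, (3) and $F(w')\le F(w)$ give $G_t(w'')-G_t(w)\le C$. Each slack of $w''$ is at least $1-1/M$ times the corresponding slack of $w$, and it is also at least $1/(4M)$. Use the second estimate for the smallest slack of $w$ and the first for all others. This yields
$$-1\le\Phi_t(w'')-\Phi_t(w)\le C+\log\big(4M\delta(w)\big).$$
For large $C_0$, this contradicts $\delta(w)<\delta_0$. By convexity of $f$, it follows that the segment from $x(w)$ to $x^*$ contains no admissible point.

If one of the two asserted implications failed, this segment would contain a piece of length $\rho/4$ within distance $3\rho/4$ of $c$. Each anchor excludes a subinterval of length at most $\rho/(5m)$ from being admissible. An admissible point would remain, which is impossible.

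(b) Let $R:=1+\|x^*-c\|/\rho$ and $w':=\hat w(x^*)$. Then $\|w'-w\|_\infty\le80mR$. Put $\alpha:=\delta_0/(160mR)$ and $w'':=w+\alpha(w'-w)$. The point $w''$ lies in $\Omega$, and its slacks are at least half those of $w$. By (3) and the convexity of $F$,
$$-1\le\Phi_t(w'')-\Phi_t(w)\le-\alpha\,\frac{F(w)-f^*}{\mu_t}+CM .$$
Since $f(x(w))\le F(w)$, the claim follows. □

It remains to determine how fast $t$ grows. The first estimate shows that short steps are always possible.

**Lemma 3.4.** *For $w\in\Omega$ and $0\le b\le1$, we have $g_{t+b}(w)\le6g_t(w)+CMb$.*

*Proof.* We have
$$\Phi_{t+b}=e^b\Phi_t-(e^b-1)P+(S_{t+b}-e^bS_t),$$
and the last term has modulus at most $CMb$ by (3). The midpoint $w'$ of $w$ and $w_{t+b}$ satisfies $P(w')\le P(w)+2(m+n)\log2$. Hence, by convexity,
$$\tfrac12g_{t+b}(w)\le\Phi_{t+b}(w)-\Phi_{t+b}(w')\le e^bg_t(w)+CMb. \qquad\square$$

The second estimate is the core of the analysis. It permits steps proportional to the distance from a small set of critical parameters.

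**Proposition 3.5.** *There is a constant $C_1\ge1$, depending only on $p$, with the following property. Let $T\ge0$ and $\delta(w_T)\ge\delta_0/2$. Then there is a nonempty set $\mathcal T\subset\mathbb R$ of at most $2mn$ numbers such that, for all $t\in[0,T]$, $b\ge0$ and $w\in\Omega$,*

$$g_{t+b}(w)\le(Me^b)^{C_1}\big(g_t(w)+e^{-\Delta/C_1}\big),\qquad\Delta:=\operatorname{dist}(t,\mathcal T), \tag{6}$$

*provided that the right-hand side is at most $1$.*

*Proof.* *Step 1: The critical parameters.* Put $\bar w:=w_T$ and $\bar v_{ij}(\theta):=v_{ij}(\bar w,\theta)$ for $\theta\in\mathbb R$. There are linear forms $\ell_{ij}$, independent of $\theta$, such that every $y=(\xi,\sigma)\in\Omega$ satisfies
$$\sigma_i\big(v_{ij}(y,\theta)-\bar v_{ij}(\theta)\big)=e^{\theta/p}\ell_{ij}(y-\bar w).$$
Define
$$D_\theta(y):=\sum_{i,j}\sigma_iB\big(v_{ij}(y,\theta),\bar v_{ij}(\theta)\big),\qquad Q_\theta(h):=\sum_{i,j}e^{2\theta/p}\max\{1,|\bar v_{ij}(\theta)|\}^{p-2}\ell_{ij}(h)^2 .$$
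Lemma 2.4 and $1\le\sigma_i\le80m$ give

$$Q_\theta(y-\bar w)\le M^C\big(D_\theta(y)+D_\theta(y)^2\big), \tag{7}$$

$$D_\theta(y)\le CQ_\theta(y-\bar w)\quad\text{if }Q_\theta(y-\bar w)\le1/C. \tag{8}$$

The logarithm of each coefficient in $Q_\theta$ is continuous and piecewise linear in $\theta$, with slope $2/p$ or $1$. Hence

$$e^{u/p}Q_\theta\le Q_{\theta+u}\le e^{2u}Q_\theta\qquad(u\ge0). \tag{9}$$

By the min-max principle, each of the $m+n$ ordered eigenvalues of $Q_\theta$ obeys the same inequalities. It therefore vanishes identically or equals $1$ for exactly one $\theta$.

Let $\mathcal T$ consist of these values of $\theta$, the solutions of the equations $|\bar v_{ij}(\theta)|=1$, and $T$. Then $|\mathcal T|\le m+n+mn+1\le2mn$.

Now fix $t,b,w$ as in the statement, and put $g:=g_t(w)$. Below, $E$ denotes quantities of the form $M^Ce^{-\Delta/C}$, where $C$ may change between occurrences but does not depend on $C_1$. The proviso implies
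$$g+e^{-\Delta/C_1}\le(Me^b)^{-C_1}.$$
Choosing $C_1$ large, we may thus assume that $b\le\Delta/2$. We may also assume that the finitely many expressions $M^Ce^{2b}(g+E)$ arising below are smaller than any prescribed positive constant.

From now on, let $\theta\in\{t,t+b\}$ and $\zeta:=e^{-\Delta/(2p)}$. The interval $[t,t+b]$ has distance at least $\Delta/2$ from $\mathcal T$. This has three consequences:

- Each pair $(i,j)$ is either *large*, meaning $|\bar v_{ij}(\theta)|\ge1$ for both $\theta$, or *small*, meaning $|\bar v_{ij}(\theta)|\le\zeta$ for both $\theta$.
- Each eigenvalue of $Q_\theta$ is at most $\zeta$ or at least $1/\zeta$.
- The number $\kappa=\kappa(\theta):=e^{(T-\theta)/p}$ is at least $1/\zeta$.

*Step 2: An expansion of $\Phi_\theta$.* The function $A:=G_T-D_T$ is affine. Since $\nabla D_T(\bar w)=0$, its gradient is $\nabla G_T(\bar w)=-\nabla P(\bar w)$. The assumption $\delta(\bar w)\ge\delta_0/2$ therefore gives $|A-A(\bar w)|\le M^C$ on $\Omega$. Writing $v:=v_{ij}(y,\theta)$ and $\bar v:=\bar v_{ij}(\theta)$, we have
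$$G_\theta(y)-\kappa^{-p}A(y)=\sum_{i,j}\sigma_i\big[\psi(v)-\kappa^{-p}\psi(\kappa\bar v)-\kappa^{1-p}\psi'(\kappa\bar v)(v-\bar v)\big].$$
For a large pair, the bracket equals $B(v,\bar v)$ by homogeneity. For a small pair,
$$|\psi(\bar v)-\psi(0)|+|\psi'(\bar v)|\le C\zeta,\qquad\kappa^{-p}|\psi(\kappa\bar v)|\le C\zeta^p,\qquad\kappa^{1-p}|\psi'(\kappa\bar v)|\le C\zeta^{p-1},$$
and $|v-\bar v|\le C(1+B(v,\bar v))$ by Lemma 2.4. In this case the bracket differs from $B(v,\bar v)+\psi(0)$ by at most $E(1+B(v,\bar v))$. Put
$$\Psi_\theta:=\Phi_\theta-\kappa^{-p}A(\bar w),\qquad\tilde P:=P+\psi(0)\sum_{(i,j)\text{ small}}\sigma_i .$$
We have shown that $|\Psi_\theta-\tilde P-D_\theta|\le E(1+D_\theta)$, and hence

$$\tilde P+\tfrac12D_\theta-E\le\Psi_\theta\le\tilde P+2D_\theta+E\quad\text{on }\Omega. \tag{10}$$

The convex function $\tilde P$ is the same for both values of $\theta$. It is at least $-M^C$ on $\Omega$, and at most $M^C$ wherever $\delta\ge\delta_0/4$.

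*Step 3: A comparison point.* We claim that

$$g_\theta(y)\le1\quad\Longrightarrow\quad\min\Psi_t\le\tilde P(y)+E. \tag{11}$$

Indeed, $\Psi_\theta(y)\le\Psi_\theta(\bar w)+1$ and (10) give $D_\theta(y)\le M^C$. By (7), $Q_\theta(y-\bar w)\le M^C$.

Split $y-\bar w=h'+h''$ orthogonally, where $h'$ belongs to the eigenvalues of $Q_\theta$ that are at most $\zeta$, and $h''$ to the others. Since $\operatorname{diam}\Omega\le M^C$, we obtain
$$Q_\theta(h')\le\zeta M^C,\qquad\|h''\|_2^2\le\zeta M^C .$$
Choose $\alpha\in(0,1)$ with $\alpha\le E$ and $\|h''\|_2\le\alpha\delta_0/4$, and set
$$\tilde y:=\bar w+(1-\alpha)h'=(1-\alpha)y+\alpha\Big(\bar w-\frac{1-\alpha}\alpha h''\Big).$$
The point in the last parentheses lies in $\Omega$ and has $\delta\ge\delta_0/4$. By convexity, $\tilde y\in\Omega$ and $\tilde P(\tilde y)\le\tilde P(y)+E$. Moreover, $Q_t(\tilde y-\bar w)\le Q_\theta(h')\le E$ by (9), so $D_t(\tilde y)\le E$ by (8). Applying (10) at $\tilde y$ proves (11).

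*Step 4: Conclusion.* Use (10) and (11) with $\theta=t$ and $y=w$. Since $\Psi_t(w)=\min\Psi_t+g$, we get
$$\tilde P(w)+\tfrac12D_t(w)\le\min\Psi_t+g+E\le\tilde P(w)+g+E .$$
Thus $D_t(w)\le2g+E$. Now (7), (9) and (8), in this order, give
$$D_{t+b}(w)\le M^Ce^{2b}(g+E).$$
Next, (11) and (10) with $\theta=t+b$ and $y=w_{t+b}$ give $\min\Psi_t\le\min\Psi_{t+b}+E$. Hence $\tilde P(w)\le\min\Psi_{t+b}+g+E$. The upper bound in (10) finally yields
$$g_{t+b}(w)\le g+2D_{t+b}(w)+E\le M^Ce^{2b}\big(g+e^{-\Delta/C}\big),$$
which implies (6) for large $C_1$. □

The algorithm does not know $\mathcal T$, but doubling and halving $b$ is enough to exploit it.

**Corollary 3.6.** *The constant $\Lambda$ can be chosen such that, for every $T\ge0$, at most*
$$Cmn\big(M\log M+\log(2+T)\big)$$
*iterations of any one run start with $t\le T$.*

*Proof.* It suffices to bound the number of iterations that precede an iteration starting with $t=T$. At its start, $\delta(w)\ge\delta_0$. By (5) and strong convexity,
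$$\|w-w_T\|_2^2\le2(80m)^2M^{-2\Lambda}.$$
For large $\Lambda$ we therefore have $\delta(w_T)\ge\delta_0/2$, and Proposition 3.5 provides a set $\mathcal T$. With a large constant $C_2\ge1$, define the $1$-Lipschitz function
$$\beta(t):=\max\Big\{\frac1{C_2M},\ \frac{\operatorname{dist}(t,\mathcal T)}{2\Lambda C_1}-\log M\Big\}.$$

Every iteration with $t\le T$ and $b\le\beta(t)$ is successful. To see this, combine (5) with Lemma 3.4 if $b\le1/(C_2M)$, and with (6) otherwise. We obtain
$$g_{t+b}(w)\le6M^{-2\Lambda}+C/C_2\qquad\text{or}\qquad g_{t+b}(w)\le2(Me^b)^{C_1-2\Lambda},$$
respectively. For large $\Lambda$ and $C_2$, the relevant bound is at most $e^{-2b}/(64\gamma)$. Proposition 2.3 gives $\min\{\lambda_{t+b},1\}^2\le4\gamma g_{t+b}$, so the test in (R.3) is passed.

Consequently, $b$ never falls below $1/(2C_2M)$. The number of unsuccessful iterations thus exceeds the number of successful ones by at most $C\log M$.

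Until $b\ge\beta(t)/2$ holds for the first time, $b$ is doubled in every iteration. This accounts for at most $\log_2(1+T)$ iterations. The inequality then persists. A failure requires $b>\beta(t)$, and in a successful iteration we have $\beta\le3b$ on $[t,t+b]$.

The last estimate also shows that each further success contributes at least $1/3$ to $\int_0^Tdt/\beta(t)$. Finally,
$$\int_0^T\frac{dt}{\beta(t)}\le2|\mathcal T|\int_0^T\frac{du}{\max\{1/(C_2M),\ u/(2\Lambda C_1)-\log M\}}\le Cmn\big(M\log M+\log(2+T)\big),$$
as one sees by splitting the second integral at $u=4\Lambda C_1\log M$. □

We can now prove the main result.

**Theorem 3.7.** *Let $1<p<\infty$ and $M=m^2n$. Either Algorithm 3.1 stops in (S.0) at a solution of (1), or it generates an infinite sequence $\{x^k\}$ with nonincreasing function values and the following properties.*

*(a) The sequence converges to the unique solution $x^*$, and*
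$$\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2)\qquad(k\to\infty),$$
*with a constant that may depend on the data.*

*(b) Let $\varepsilon_0:=f(x^0)/f^*-1\in(0,1]$ and $0<\varepsilon<\varepsilon_0$. Then $f(x^k)\le(1+\varepsilon)f^*$ for all*
$$k\ge K:=\big\lceil C\,M\,L(\varepsilon_0)\,\big(M\log M+L(\varepsilon)\big)\big\rceil,$$
*where $C$ depends only on $p$. In particular, for all anchors, all weights and every $\varepsilon\in(0,1)$, relative error $\varepsilon$ is attained within*
$$C\big(m^4n^2\log(mn)\,L(\varepsilon)+m^2n\,L(\varepsilon)^2\big)$$
*iterations.*

*(c) Computing $x^K$ requires at most $CK\log\log M$ linear systems of order at most $m+n$, and at most $CK(m+n)^3\log\log M$ exact real operations in total.*

*Proof.* Suppose that the algorithm does not stop in (S.0). Then no anchor is a solution. We first count the runs. Proposition 2.1 (c) gives $f(x^0)\le2f^*$, hence $W\rho_0\le32f^*$. For every anchor $c$ selected in (S.0), it also gives
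$$\frac{\varepsilon_0\rho_0}{32}\le\frac{f(c)-f^*}W\le\|x^*-c\|\le\frac{f(c)+f^*}W\le\frac{3\rho_0}{16}.$$
By Lemma 3.3 (a), the answer at $\nu=0$ cannot be "far", and the answer "near" requires $2^\nu\le24/\varepsilon_0$. All exponents used therefore satisfy $2^\nu\le(24/\varepsilon_0)^2$, and each anchor causes at most $CL(\varepsilon_0)$ runs.

An anchor $c$ closest to $x^*$ is among those selected. Suppose that (S.2) were completed for it, with answer "near" at radius $\rho$ and "far" at $\rho/2$. Then
$$\rho/8\le\|x^*-c\|\le3\rho/4 .$$
As $c$ is a closest anchor, $x^*$ would be admissible for $(c,\rho)$, contrary to Lemma 3.3 (a). Hence there are at most $CmL(\varepsilon_0)$ runs, and the last one never ends. In that run, $t\to\infty$ by Corollary 3.6.

(b) In every run, $\mu_0=f(c)+W\rho\le36f^*$ and $\|x^*-c\|/\rho\le(24/\varepsilon_0)^2$. Rounding changes $f$ by at most $Wn\eta$. By Lemma 3.3 (b), the point chosen in (R.2) therefore satisfies
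$$f(x^{k+1})-f^*\le M^C\big(\varepsilon_0^{-2}e^{-t}+e^{-\sqrt t}\big)f^* .$$
This is at most $\varepsilon f^*$ once $t\ge C\log^2(M/\varepsilon)$. By Corollary 3.6, each run ends or attains this accuracy within $Cmn(M\log M+L(\varepsilon))$ iterations. Multiplying by the number of runs gives $K$. The uniform bound follows because $L(\varepsilon_0)\le L(\varepsilon)$ if $\varepsilon<\varepsilon_0$, while $x^0$ is already accurate enough otherwise.

(c) By Lemma 3.2, each iteration needs at most $C\log\log M$ linear systems. All steps (R.0) together need at most $CmML(\varepsilon_0)\le CK$ systems. Each system is assembled and solved in $C(m+n)^3$ operations, which also covers (S.0) and the remaining work of an iteration.

(a) Convergence follows from (b) and Proposition 2.2 (a). Put $J^*:=J(x^*)$ and
$$\mathcal A:=\{x\mid x_j=x_j^*\text{ for all }j\notin J^*\}.$$
Let $t_k,\eta_k,y^k$ be the values of $t,\eta,x(w)$ used to compute $x^{k+1}$ in the last run. Let $d$ be the smallest nonzero number among the $|x_j^*-a_{ij}|$. For large $k$ we have $\eta_k<d/3$. If then $\|z-x^*\|<\eta_k$, rounding $z$ replaces $z_j$ by $x_j^*$ for $j\notin J^*$ and changes nothing else. Thus

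$$[z]_{\eta_k}\in\mathcal A,\qquad\|[z]_{\eta_k}-x^*\|\le\|z-x^*\|. \tag{12}$$

Lemma 3.3 (b) and Proposition 2.2 (a) give $\|y^k-x^*\|=O(e^{-t_k/\bar p})=o(\eta_k)$. By (12), (R.2) and the Lipschitz continuity of $f$, we get $f(x^{k+1})-f^*=O(e^{-t_k/\bar p})$. A second application of Proposition 2.2 (a) yields $\|x^{k+1}-x^*\|=o(\eta_k)$.

If $x^{k+1}\ne x^k$, then $x^{k+1}$ is a rounded point, so $x^{k+1}=[x^{k+1}]_{\eta_k}$. For large $k$, it lies in $\mathcal A$ by (12). If the sequence is eventually constant, it equals its limit $x^*\in\mathcal A$. In either case, $x^k\in\mathcal A$ for all large $k$.

If $J^*=\emptyset$, this means $x^k=x^*$. Otherwise $J(x^k)=J^*$ for large $k$, and $N(x^k)$ is the Newton iterate for the restriction of $f$ to $\mathcal A$. By Proposition 2.2 (b),
$$\|N(x^k)-x^*\|=O(\|x^k-x^*\|^2).$$
Rounding eventually leaves $N(x^k)$ unchanged, so $f(x^{k+1})\le f(N(x^k))$. On $\mathcal A$, near $x^*$, the difference $f(x)-f^*$ lies between two positive multiples of $\|x-x^*\|^2$. Hence $\|x^{k+1}-x^*\|=O(\|N(x^k)-x^*\|)$, which proves (a). □

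## 4 An Example

The standard Newton method can lose its quadratic rate when $p\ne2$. Take the four anchors $(\pm1,0)$ and $(0,\pm1)$ with unit weights, so that $x^*=0$. At a point $(u,u)$ with $0<|u|<1$, the Hessian is positive definite by Proposition 2.2 (b), and the Newton direction is parallel to $(1,1)$ by symmetry. The function
$$\varphi(u):=f(u,u)=2\big((1-u)^p+|u|^p\big)^{1/p}+2\big((1+u)^p+|u|^p\big)^{1/p}$$
satisfies $\varphi'(u)\sim4u^{[p-1]}$ and $\varphi''(u)\sim4(p-1)|u|^{p-2}$ as $u\to0$. A Newton step with stepsize $\alpha\in(0,1]$ therefore maps $u$ to
$$\Big(1-\frac\alpha{p-1}+o(1)\Big)u .$$
For $p>2$, the convergence is at best linear for all such stepsizes, including those of the Armijo rule in [7]. For $p<3/2$, full steps move away from the solution.

In this example $J(x^*)=\emptyset$. The proof of Theorem 3.7 (a) shows that Algorithm 3.1 reaches $x^*$ exactly after finitely many iterations.

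## 5 Final Remarks

For each fixed $p\in(1,\infty)$, Newton steps solve (1) to relative error $\varepsilon$ with a number of real operations polynomial in $m$, $n$ and $\log\log(1/\varepsilon)$, and the iterates converge quadratically. The result is theoretical: the powers of $m$ and $n$ have not been optimized, and the method has not been tested numerically.

The bound in Theorem 3.7 (b) is linear in $L(\varepsilon)$ for each instance. The square in the uniform bound comes from restarting the path during the search for $\rho$, and we do not know whether it can be removed. The multi-facility extension suggested in [7] is also not covered here. Several radii would have to be found at once, and the segment argument of Lemma 3.3 does not decide which of them to change.
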